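# Choosing the Distribution Tree: Approximate Replica Placement in Homogeneous Networks with QoS and Bandwidth Constraints and the Closest Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies replica placement under the *Closest* policy when the distribution tree must be selected, together with the replicas, in a directed network with $n$ nodes. Assume a common server capacity, link bandwidth and QoS range. For every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm that uses $O(\log n)$ times the optimal number of replicas, exceeds the server capacity by a factor at most $1+\varepsilon$, and exceeds the bandwidth and the range by factors $O(\log n)$. Unless P = NP, an algorithm with polylogarithmic guarantees must lose $\Omega(\log n)$ on replicas, $\Omega(\log n)$ on bandwidth and $\Omega(\log n/\log\log n)$ on the range. With two distinct ranges or two distinct bandwidths, some loss must be polynomial, even in undirected networks.

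**Keywords:** replica placement, distribution tree, *Closest* policy, quality of service, bandwidth constraints, confluent flows.

## 1 Introduction

This paper is about placing replicas of a database in a network whose routes are not yet fixed. Clients issue requests at known rates. A node that holds a replica processes all the requests that reach it, and any other node forwards them to a single parent. This is the *Closest* policy. Servers have a limited capacity, links have a limited bandwidth, and each client must be served within a given number of hops, its Quality of Service (QoS) range. We have to choose the parents and the replicas, with as few replicas as possible.

When the parents are given, the problem is well understood. Lin, Liu and Wu [1] solved it for identical servers with QoS. Rehn-Sonigo [2] added bandwidth constraints, with individual ranges and bandwidths. Benoit, Rehn-Sonigo and Robert [3] compared *Closest* with other policies. The introduction of [2] observes that decentralized applications must also select the tree in an arbitrary graph, and sets this harder problem aside. It is our subject here.

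Replica placement in general graphs was studied by Tang and Xu [4] and by Aggarwal et al. [5], among others. In the model of [5], a client may use any server within its range, and an $O(\log n)$-approximation follows from capacitated set cover. There the routes need not form a tree, and links have no bandwidth limit.

Routes that never separate once they meet are known as *confluent flows*. For given servers and no QoS, Chen et al. [6] showed that a splittable flow to $k$ sinks can be made confluent while multiplying the largest node load by at most $1+\ln k$. They also proved logarithmic hardness. Shepherd, Vetta and Wilfong [7] considered unequal capacities. Shepherd and Vetta [8] proved polynomial hardness of congestion minimization when a demand may never use a node whose capacity is smaller than the demand.

The closest work with route lengths is by Golin, Khodabande and Qin [9, Theorem 16]. For given sinks and monotone node capacities, their randomized algorithm loses $O(\log^8 n)$ on loads and $O(\log n\log c_{\max}/\log\log n)$ on lengths, where $c_{\max}$ is the largest capacity.

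We propose an algorithm called **Joint Tree and Replica Placement** (*JTRP*) for homogeneous networks, that is, with one capacity, one bandwidth and one range. Table 1 gives its guarantees (Theorem 1) and our lower bounds (Theorem 2).

| | replicas | server load | link load | route length |
|---|---|---|---|---|
| *JTRP*, $c=1+\varepsilon$ | $O(\log n)$ | $1+\varepsilon$ | $O(\log n)$ | $O(\log n)$ |
| *JTRP*, any $c\ge1+\varepsilon$ | $O(\log n)$ | $c$ | $O(c\log n)$ | $O(1+\log n/\log c)$ |
| necessary unless P = NP | $\Omega(\log n)$ | | $\Omega(\log n)$ | $\Omega(\log n/\log c)$ |

*Table 1: Factors lost in homogeneous directed networks. The lower bounds apply to algorithms whose replica and link factors are at most $n^{1/4}$. The last one assumes a server factor at most $c$, where $\log n\le c\le n^{1/40}$.*

For given sinks and uniform capacities, we obtain load factor $O(\log^{1+\varepsilon}n)$ with length factor $O(\log n/\log\log n)$, which improves on [9] in that case (Corollary 1). We also prove that homogeneity is needed. Individual ranges and bandwidths are harmless on a fixed tree, but two values of either kind force a polynomial loss once the tree must be chosen, unless P = NP (Theorem 3).

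The algorithm rests on two lemmas. The first says that, given a little spare capacity, *every* path in the support of a minimum-length flow is short. The second is a confluent rounding that nearly preserves the total load of prescribed groups of sinks. It keeps the logarithmic overload of the links away from the servers.

Section 2 defines the problem. Section 3 presents the three phases of the algorithm, with examples, and then treats complexity, guarantees and optimality. Section 4 covers heterogeneous constraints, and Section 5 concludes.

## 2 Notations

A network is a directed graph $G=(V,\mathcal L)$ with $n\ge2$ nodes. It is *undirected* if every link has a reverse link of the same bandwidth. Link $l$ has bandwidth $\mathsf{BW}(l)>0$. Any node may receive a replica, of capacity $W$. Data are rational and $\log$ is in base 2.

As in [2], clients are merged into their access nodes. Node $v$ thus issues $w(v)\in[0,W]$ requests. We call it a *client* if $w(v)>0$, and it then has a range $\mathsf q(v)$. There is at least one client.

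A *solution* consists of a set $R\subseteq V$ of replicas and, for some nodes outside $R$, a *parent* chosen among their out-neighbors. Following parents from a client must lead to a replica. This simple path is the *route* of the client. The *load* of a node is the total number of requests whose routes contain it. The solution is *valid* if:

- every replica has load at most $W$;
- every node with a parent has load at most the bandwidth of the link to that parent;
- the route of every client $v$ has at most $\mathsf q(v)$ links.

Putting a replica on each client is valid. Let $\mathrm{OPT}$ be the least number of replicas in a valid solution.

An *$(\alpha,\beta,\gamma,\sigma)$-approximation* is a polynomial algorithm that returns a solution with at most $\alpha\,\mathrm{OPT}$ replicas, valid once the capacity is multiplied by $\beta$, the bandwidths by $\gamma$ and the ranges by $\sigma$. A factor $\infty$ drops the constraint. $\mathrm{OPT}$ always refers to the original constraints.

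The network is *homogeneous* if all bandwidths equal $B$ and all ranges equal $q$. We may then assume $B\le W$ and $1\le q\le n$.

A solution is a forest. Joining its replicas to a fictitious root by links of bandwidth zero gives a distribution tree on which *Closest* produces exactly these routes. Conversely, a placement on a distribution tree gives a solution by cutting the link above each replica.

If $G$ is undirected and connected, one may instead want a spanning tree of $G$ with a prescribed root. To get one, extend the union of the routes to a spanning tree, root it, and put a replica on the topmost node of each tree of the forest. A new replica takes over exactly the subtree of one child of the old replica. This at most doubles the number of replicas and the length of the longest route, and it increases neither the largest server load nor the largest link load. Theorem 1 therefore covers this variant too.

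## 3 Joint Tree and Replica Placement Algorithm (*JTRP*)

The network is homogeneous throughout this section. Fix a rational $\varepsilon\in(0,1]$. The algorithm takes a rational parameter $c\ge1+\varepsilon$, which may depend on $n$. Put

$$\delta=\frac{\varepsilon}{20},\qquad c_0=\frac{c}{(1+2\delta)(1+4\delta)}.$$

Since $(1+2\delta)(1+4\delta)\le1+\varepsilon/3\le\sqrt{1+\varepsilon}$, we have $c_0\ge\sqrt c$.

Phase 1 selects servers, while letting requests split among several paths. Phase 2 reroutes the requests so that any choice of parents among the used links gives short routes. Phase 3 makes that choice.

### 3.1 Terminology

Let $S$ be a set of nodes, called *sinks*. A *routing* divides the requests of each client among simple paths that start at the client and end at their first node in $S$.

A *flow* $g$ assigns nonnegative values to the links that do not leave a sink, so that $\mathrm{out}_g(v)=w(v)+\mathrm{in}_g(v)$ for all $v\notin S$. The *load* of $v$ is $w(v)+\mathrm{in}_g(v)$. The *support* of $g$ is the set of links with positive flow. A routing induces a flow, and a flow with acyclic support decomposes into a routing.

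### 3.2 Phase 1: Selection of the servers

We use a variable $y_v\in[0,1]$ for each node. We also use a variable $x_P\ge0$ for each simple path $P$ of at most $q$ links that starts at a client, including paths with no link. Define

$$x_{sv}=\sum_{P\text{ from }s\text{ to }v}x_P,\qquad \varphi_{uv}=\sum_s\ \sum_{P\text{ from }s\text{ to }v,\ u\in P}w(s)\,x_P .$$

Thus $\varphi_{uv}$ counts the requests that visit $u$ and are served at $v$. Consider the following vectors indexed by $v\in V$, which we call *rows*:

- $(x_{sv})_v$ for each client $s$;
- $(\varphi_{uv}/B)_v$ for each node $u$, with the entry $v=u$ replaced by $0$;
- $(\varphi_{uv}/W)_v$ for each node $u$.

We minimize $\sum_v y_v$ subject to

$$r_v\le y_v\quad(v\in V),\qquad \sum_v r_v\le1\qquad\text{for every row }r,\tag{1}$$

where the sum must equal $1$ for rows of the first kind. A valid solution gives a feasible point, so the optimum is at most $\mathrm{OPT}$.

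Let $A=4\delta^{-2}\lceil\log 12n\rceil$ and $p_v=\min(1,Ay_v)$. By Lemma 1 below, we can find a set $S\subseteq\{v:p_v>0\}$ with

$$|S|\le2A\cdot\mathrm{OPT},\qquad\Big|\sum_{v\in S}\frac{r_v}{p_v}-\sum_v r_v\Big|\le\delta\quad\text{for every row }r.\tag{2}$$

Each client divides its requests among its paths $P$ that end at some $v\in S$, in proportion to $x_P/p_v$. We cut every path at its first node in $S$. Finally, we raise every positive $w(s)$ that is below $\delta B/n$ to $\delta B/n$, keeping the proportions. Call the resulting routing $f$. The later phases use the raised values, which can only overestimate loads.

### 3.3 Phase 2: Computation of a flow with short support

The paths of $f$ are short, but their union may contain long paths. We therefore compute a flow $g$ with sinks $S$ that minimizes $\sum_l g(l)$ subject to

$$\mathrm{in}_g(v)\le c_0\,\mathrm{in}_f(v)\qquad(v\in V).\tag{3}$$

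The support of $g$ is acyclic, since removing flow from a cycle preserves (3) and lowers the cost.

### 3.4 Example of Phase 2

Take a line $v_1\to\dots\to v_m$, and a link from $v_i$ to a sink $t_i$ for each $i\ge2$. For $i<m$, node $v_i$ issues one request, which $f$ sends along $v_i,v_{i+1},t_{i+1}$. All these paths have two links, yet the support contains the whole line.

With $c_0=1$, every flow satisfying (3) still uses the whole line. With $c_0=2$, the optimal flow sends the request of $v_1$ to $t_2$ and that of every other client $v_i$ directly to $t_i$. No path of its support has more than two links.

### 3.5 Phase 3: Choice of the parents

We first describe a general procedure. Its input is an acyclic flow in which every non-sink has load at most some number $C$.

The procedure shrinks the support. Each current sink $t$ represents a tree of original nodes, and $w(t)$ is the total number of requests in that tree. Links without flow and non-sinks without load are deleted. Parallel links are merged, and one original link is remembered for each current link. Two operations from Chen et al. [6] are applied as long as possible.

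1. **Contraction.** Suppose a non-sink $v$ has a single outgoing link, leading to a sink $t$. The corresponding original link defines the parent of $v$, and $v$ is merged into $t$.

2. **Cycle removal.** Let $\hat G$ be the current support together with the reverse of every link that enters a sink. Suppose $\hat G$ has a simple directed cycle of length at least three. Decrease the flow on the links it traverses forwards, and increase it by the same amount on those it traverses backwards, until a link becomes empty.

If neither operation applies and a non-sink remains, there is a *fork* (Lemma 3). This is a sink $t$ with a single incoming link $(v,t)$, where $v$ also has a link to another sink $t'$. We resolve the fork by one of two rules and resume.

**Opening rule.** Cancel all the flow that leaves $v$, along paths to the sinks. If $w(t)\le\delta C$, send the whole load of $v$ to $t$. Otherwise make $v$ a new sink.

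**Balancing rule.** This rule uses a family $\mathcal U$ of sets of sinks, with weights $M_U$ initially equal to $1$. It considers two moves:

- a *pull* transfers all the flow of $(v,t')$ to $(v,t)$;
- a *push* transfers all the flow of $(v,t)$ to $(v,t')$.

For a given move, let $\Delta_U$ be the change in the total load of $U$, minus $\delta C$ if the move is a push and $t\in U$. Let $\xi_U=\delta\Delta_U/(10C)$. The move multiplies each $M_U$ by $1+\xi_U+\xi_U^2$. We make the move that gives the smaller value of $\sum_U M_U$.

*JTRP* applies the procedure to $g$. Put

$$C_B=c_0(1+4\delta)B,\qquad C_W=c_0(1+4\delta)W,\qquad h=\frac{10}{\delta}\lceil\log2n\rceil .$$

- **Wide links,** $W\le(1+h/\delta)B$. Use the opening rule with $C=C_W$.
- **Narrow links,** $W>(1+h/\delta)B$. Set aside the requests issued at the sinks. Replace each $v\in S$ by $k_v=\lceil\mathrm{in}_g(v)/C_B\rceil$ copies, which share the flow of every incoming link equally. Let $\mathcal U$ contain each single copy and, for each $v$, the set of all its copies. Use the balancing rule with $C=C_B$, and then identify the copies again.

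The final sinks receive the replicas.

### 3.6 Example of Phase 3

Clients $u$ and $v$ issue one request each, and there are two sinks $t,t'$. Client $u$ sends $(1/2,1/2)$ to $(t,t')$, and $v$ sends $(1/4,3/4)$.

The cycle $u,t,v,t',u$ changes these amounts to $(0,1)$ and $(3/4,1/4)$, without changing the sink loads. Then $u$ is contracted into $t'$, and $v,t,t'$ form a fork.

As $w(t)=0$, the opening rule sends $v$ to $t$. The balancing rule compares a pull, with loads $(1,1)$, and a push, with loads $(0,2)$. A push isolates $t$ for good, so the discount $\delta C$ is granted at most once per sink.

### 3.7 Complexity

Program (1) has an equivalent formulation of polynomial size. For each pair $(s,v)$, use a flow in a layered graph with $q+1$ copies of $V$, counting visits to nodes with multiplicity. This flow decomposes into polynomially many walks of at most $q$ links, and shortening them to simple paths preserves (1). Lemma 1 takes polynomial time, and Phase 2 is a linear program.

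Every step of Phase 3 reduces the number of links. A cycle of length at least three is found by looking, for each link $(u,v)$ of $\hat G$, for a path from $v$ to $u$ that avoids $(v,u)$. Flow values keep a common denominator, and each $M_U$ is a product of polynomially many rationals of polynomial size. Hence *JTRP* is deterministic and polynomial.

### 3.8 Performance guarantee

We analyze the phases in order, using $e^x\le1+x+x^2$ for $x\le1$. The first lemma is an application of Raghavan's method of pessimistic estimators [10].

**Lemma 1.** *A set $S$ satisfying (2) can be found in polynomial time. In the routing $f$, every node has load at most $(1+4\delta)W$, and every node outside $S$ has load at most $(1+4\delta)B$.*

*Proof.* Put each $v$ in $S$ independently with probability $p_v$, and let $X_v$ indicate this event. For a row $r$, let $Y_v=r_v(X_v/p_v-1)$ if $p_v>0$, and $Y_v=0$ otherwise. The difference in (2) is $\sum_vY_v$.

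The variable $Y_v$ vanishes unless $0<p_v<1$, and in that case $r_v/p_v\le1/A$. So $\mathbb EY_v=0$, $|Y_v|\le1/A$ and $\mathbb EY_v^2\le r_v/A$. With $\lambda=\delta A/2$, put

$$\Pi_r^\pm=\prod_v\big(1\pm\lambda Y_v+\lambda^2Y_v^2\big).$$

Then $\Pi_r^\pm\ge\exp(\pm\lambda\sum_vY_v)$ and $\mathbb E\Pi_r^\pm\le\exp(\lambda^2/A)=\exp(\delta^2A/4)$. There are at most $3n$ rows, so

$$\Psi=\frac{|S|}{\mathbb E|S|}+\frac1{6n}\sum_{r,\pm}\frac{\Pi_r^\pm}{\mathbb E\Pi_r^\pm}$$

has expectation at most $2$. By independence, its conditional expectations can be computed exactly. Fixing the $X_v$ one at a time, we reach an outcome with $\Psi\le2$. For this outcome $|S|\le2A\cdot\mathrm{OPT}$, and

$$\Pi_r^\pm\le12n\,e^{\delta^2A/4}\le e^{\delta^2A/2}=e^{\lambda\delta}.$$

This proves (2).

By the rows of the first kind, the weights $x_P/p_v$ of each client sum to at least $1-\delta$. By the other rows, all loads are at most $\frac{1+\delta}{1-\delta}W$, and those outside $S$ are at most $\frac{1+\delta}{1-\delta}B$. This fraction is at most $1+3\delta$. Cutting paths increases no load, and raising the small requests adds at most $\delta B\le\delta W$ in total. ∎

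It is a familiar idea that spare capacity makes augmenting paths short; see for example [11]. The next lemma bounds all paths of the support at once. We state it for arbitrary positive link lengths $\ell$. In *JTRP* all lengths equal $1$.

**Lemma 2.** *Let $f$ be a routing whose paths have length at most $q$, and let $c_0>1$. Let $g$ minimize $\sum_l\ell(l)g(l)$ subject to (3). Suppose the clients outside $S$ issue $D$ requests in total and at least $w_{\min}$ each. If $j\ge0$ is an integer with $(c_0-1)c_0^{\,j}\ge D/w_{\min}$, then every path in the support of $g$ that starts at a client has length at most $(j+2)q$.*

*Proof.* Linear programming duality gives potentials $\pi(v)$, equal to $0$ on $S$, and tolls $\tau(v)\ge0$, such that every link $(u,v)$ with $u\notin S$ satisfies

$$\pi(u)\le\ell(u,v)+\tau(v)+\pi(v).\tag{4}$$

By complementary slackness, equality holds on the support of $g$, and $\tau(v)>0$ implies $\mathrm{in}_g(v)=c_0\,\mathrm{in}_f(v)$. A support path starting at a client $s$ extends to a sink, so its length is at most $\pi(s)$. It suffices to bound $\pi(s)$.

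For a threshold $z\ge0$, define

$$[x]_z=\max(x-z,0),\qquad\tau_z(v)=[\pi(v)+\tau(v)]_z-[\pi(v)]_z,\qquad\Phi(z)=\sum_{s\notin S}w(s)\,[\pi(s)]_z .$$

The number $\tau_z(v)$ is the part of the toll that is paid above level $z$. It is nonnegative, and it vanishes when $\tau(v)=0$.

On a link $(u,v)$ of the support of $g$, equality in (4) gives $[\pi(u)]_z\ge[\pi(v)]_z+\tau_z(v)$. Summing along the paths of a decomposition of $g$, we get

$$\Phi(z)\ge\sum_v\mathrm{in}_g(v)\,\tau_z(v)=c_0\sum_v\mathrm{in}_f(v)\,\tau_z(v).\tag{5}$$

On a link $(u,v)$ used by $f$, inequality (4) gives $[\pi(u)]_z\le\ell(u,v)+[\pi(v)]_z+\tau_z(v)$. For a path $s=v_0,\dots,v_m$ of $f$, this yields $[\pi(s)]_z-q\le\sum_{i\ge1}\tau_z(v_i)$. The right side is nonnegative, so it also bounds $[\pi(s)]_{z+q}$. Summing over the paths of $f$ and using (5),

$$\Phi(z+q)\le\sum_v\mathrm{in}_f(v)\,\tau_z(v)\le\Phi(z)/c_0 .\tag{6}$$

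In particular $c_0\Phi(q)\le\Phi(0)\le\Phi(q)+qD$, so $\Phi(q)\le qD/(c_0-1)$. Applying (6) another $j$ times gives $\Phi((j+1)q)\le q\,w_{\min}$. Hence $\pi(s)\le(j+2)q$ for every client $s$. ∎

The existence of forks and the use of an exponential potential come from [6]. Part (b) below adds the control of arbitrary groups of sinks, with a single logarithmic term for a whole group.

**Lemma 3.** *Let $0<\delta\le1$. Run the procedure of Section 3.5 on an acyclic flow with $D$ requests in total, whose non-sinks have load at most $C$. It ends with a solution that uses only links of the initial support. Moreover:*

*(a) With the opening rule, if the initial sink loads are also at most $C$, then at most $D/(\delta C)$ sinks are added and all final loads are at most $(1+\delta)C$.*

*(b) With the balancing rule, no sink is added, and the total load of each $U\in\mathcal U$ increases by at most $\delta C|U|+(10C/\delta)\ln|\mathcal U|$.*

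*Proof.* A contraction changes no remaining load. In a cycle removal, the cycle enters each of its sinks forwards and leaves it backwards, so sink loads are unchanged. It leaves each non-sink forwards. If it also enters that node forwards, the inflow and outflow decrease equally. Otherwise flow moves from one outgoing link to another.

Neither rule increases the load of a non-sink. So the current flow stays acyclic, with non-sink loads at most $C$.

Suppose that a non-sink remains and that neither operation applies. Ignore the isolated sinks. Every other node has an outgoing link in $\hat G$, so $\hat G$ has a strongly connected component $K$, with at least two nodes, that no link leaves.

Each link of $K$ lies on a simple cycle, which must have length two. As the flow is acyclic, the link either enters a sink or is the reverse of such a link. Since there is no longer cycle, $K$ is a tree with links in both directions.

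A non-sink of $K$ has only sinks as out-neighbors, and has at least two of them because no contraction applies. So a leaf of $K$ is a sink $t$. All in-neighbors of $t$ lie in $K$, hence it has exactly one, and we have a fork.

The procedure therefore runs until only sinks remain. Clients always have positive load and are never deleted, so each ends in the tree of a sink.

*(a)* A sink load increases only when $v$ is sent to a sink $t$ with $w(t)\le\delta C$. As $v$ is the only in-neighbor of $t$, the new load is at most $(1+\delta)C$. A new sink starts with load at most $C$. Whenever one is created, a tree with more than $\delta C$ requests becomes isolated for good. These trees are disjoint, which gives the bound.

*(b)* Scale so that $C=1$, and let $\theta=\delta/10$. At a fork, let $a$ and $b$ be the flows on $(v,t)$ and $(v,t')$, so $a+b\le1$. Give the pull the positive coefficient $a(1+\theta a)$ and the push the positive coefficient $b(1-\theta b)$. We claim that, for every $U$, the corresponding combination of the two values of $\xi_U+\xi_U^2$ is at most $0$.

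- If $U$ contains neither $t$ nor $t'$, both values are $0$.
- If $U$ contains both, $\xi_U$ is $0$ or $-\theta\delta$, and both values are at most $0$.
- If $U$ contains only $t'$, the values are $-\theta b(1-\theta b)$ for the pull and $\theta a(1+\theta a)$ for the push. The combination is $0$.
- If $U$ contains only $t$, then $\xi_U$ is $\theta b$ for the pull and $-\theta(a+\delta)$ for the push. The combination is
$$\theta b\Big(a(1+\theta a)(1+\theta b)-(a+\delta)(1-\theta b)\big(1-\theta(a+\delta)\big)\Big).$$
Since $a(1+\delta)\le a+\delta\le2$, this is at most $\theta ab\big((1+\theta)^2-(1+\delta)(1-3\theta)\big)$. That is negative, because $(1+\theta)^2\le1+0.21\delta$ and $(1+\delta)(1-3\theta)\ge1+0.4\delta$.

Multiply by $M_U$ and sum over $U$. It follows that one of the two moves does not increase $\sum_UM_U$, so this sum never exceeds $|\mathcal U|$.

At the end, $M_U\ge\exp(\theta\sum\Delta_U)$, where the sum runs over all moves made. Thus $\sum\Delta_U\le\theta^{-1}\ln|\mathcal U|$. A push isolates $t$ for good, so the increase in the load of $U$ exceeds $\sum\Delta_U$ by at most $\delta|U|$. ∎

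**Theorem 1.** *Fix $\varepsilon\in(0,1]$. For every $c\ge1+\varepsilon$, JTRP is an*

$$\Big(O(\log n),\ c,\ O(c\log n),\ O\big(1+\tfrac{\log n}{\log c}\big)\Big)\text{-approximation}$$

*on homogeneous directed networks. The hidden constants depend only on $\varepsilon$.*

*Proof.* By Lemma 1 and (3), all loads in $g$ are at most $C_W$, and those outside $S$ are at most $C_B$.

*Route lengths.* Each client outside $S$ issues between $\delta B/n$ and $2B$ requests. So the ratio $D/w_{\min}$ in Lemma 2 is at most $2n^2/\delta$. Since $c_0\ge\sqrt c$ and $c_0-1\ge\varepsilon/3$, that lemma applies with $j=O(1+\log n/\log c)$. By Lemma 3, every final route lies in the support of $g$, so it has at most $(j+2)q$ links.

*Wide links.* After raising, the total number of requests is at most $W\cdot\mathrm{OPT}+\delta B\le C_W\cdot\mathrm{OPT}$. By Lemma 3(a), there are at most $(2A+1/\delta)\,\mathrm{OPT}$ replicas. All loads are at most
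$$(1+\delta)C_W\le cW\le c(1+h/\delta)B,$$
which gives both load bounds.

*Narrow links.* There are $|S|\le2A\cdot\mathrm{OPT}$ replicas. The total inflow to $S$ is at most $(n-|S|)C_B$, so $\sum_vk_v\le n$ and $|\mathcal U|\le2n$.

Each copy starts with load at most $C_B$. By Lemma 3(b), it ends with load at most $(1+\delta+h)C_B=O(cB\log n)$. This bounds the load of every link in its tree.

Now apply Lemma 3(b) to the set of all copies of $v\in S$. The final load of $v$ is at most

$$w(v)+\mathrm{in}_g(v)+\delta C_Bk_v+hC_B\le(1+\delta)C_W+(\delta+h)C_B\le(1+2\delta)C_W=cW.\qquad∎$$

**Corollary 1.** *In a directed graph with positive link lengths, suppose we are given a routing to sinks $S$ with node loads at most $C$ and path lengths at most $q$. For every $c\ge2$, one can compute in polynomial time a solution with replica set $S$, loads $O(cC\log n)$ and route lengths $O(q(1+\log n/\log c))$.*

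*Proof.* Raise the positive requests to at least $C/n$. Loads stay at most $2C$, and $D/w_{\min}\le n^2$. Apply Lemma 2 with $c_0=c$. Then apply Lemma 3(b) with bound $2cC$, with $\delta=1$, and with the single sinks as $\mathcal U$. ∎

### 3.9 Optimality

Our reductions replace the meeting point of two routes by an instance of a disjoint paths problem, a technique used in [12, 6, 8].

A *crossing* is a network $H$ with three distinct nodes $s,s',z'$ and a nonempty set $Z$ of further nodes. It is *open* if there is a path $P$ from $s$ to $s'$ such that every node of $Z$ has a path to $z'$ that is node-disjoint from $P$. The latter paths can then be chosen to form a tree directed towards $z'$. Otherwise the crossing is *blocked*.

**Lemma 4.** *Deciding whether a crossing is open is NP-hard for directed crossings with $|Z|=1$, and also for undirected crossings.*

*Proof.* The first case is the directed two disjoint paths problem, which is NP-complete [13].

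The second case is essentially in [14], and we include a reduction from satisfiability. Take nodes $s=u_0,u_1,\dots,u_p=s'$. For the $i$-th variable, add two literal nodes, both adjacent to $u_{i-1}$, $u_i$ and $z'$. Let $Z$ contain one node per clause, adjacent to its literals.

Given a satisfying assignment, let $P$ pass through the false literals. Each clause then reaches $z'$ through a true literal. Conversely, if the crossing is open, $P$ avoids $Z\cup\{z'\}$ and so contains exactly one literal of each variable. Every clause has a literal outside $P$, and making these literals true satisfies the formula. ∎

**Lemma 5.** *Suppose a copy of a blocked crossing is attached to the rest of a network only at $s,s',z'$, and that the nodes of $Z$ are clients. Consider a solution with no replica in the copy. If a route contains a path $P$ from $s$ to $s'$ inside the copy, then the route of some node of $Z$ passes through $s'$.*

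*Proof.* Every route from $Z$ must leave the copy. One that avoids $P$ can only do so at $z'$. As the crossing is blocked, some such route meets $P$, and it then follows $P$ to $s'$. ∎

In the reductions, the size $N$ of the source instance is assumed large, and we add isolated nodes to reach the stated value of $n$. For a crossing, $N$ is its number of nodes.

**Theorem 2.** *Unless P = NP, none of the following approximations exists on homogeneous directed networks:*

1. *$(\kappa\log n,\ \infty,\ n^{1/4},\ \infty)$, for some constant $\kappa>0$, even on undirected networks;*
2. *$(n^{1/4},\ \infty,\ \frac18\log n,\ \infty)$;*
3. *$(n^{1/4},\ c,\ \infty,\ \frac{\log n}{40\log c})$, for any polynomial-time computable integer $c=c(n)$ with $\log n\le c\le n^{1/40}$ for large $n$.*

*Proof.* In all three parts, $n=N^4$.

**Part 1: replicas.** Take a set cover instance with $N$ elements and sets in total. For some $\kappa_0>0$, approximating it within $\kappa_0\log N$ is NP-hard [15].

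Create one node per set. For each element, create $2N^2$ clients with one request each, adjacent to the sets that contain the element. Let $B=q=1$, and let $W$ be the total number of requests. Any cover gives a valid solution of the same size.

Consider a solution with link loads at most $N$. If it has at least $N$ replicas, the family of all sets is a cover of no larger size. Otherwise we claim that the sets holding replicas form a cover. Indeed, consider the clients of an uncovered element. Fewer than $N$ of them hold replicas. The others forward to fewer than $N$ set nodes, each of load at most $N$. This accounts for fewer than $2N^2$ clients, a contradiction. So we may take $\kappa=\kappa_0/4$.

**Part 2: bandwidth.** We adapt the binary tree reduction of [6] so that extra replicas do not help. Let $H$ be a directed crossing with $Z=\{z\}$.

Arrange copies of $H$ as a complete binary tree with $d=\lfloor\log N\rfloor$ levels. In each copy, link $s'$ to the node $s$ of one child and $z'$ to the node $s$ of the other. On the last level, link both to a node $r$. Every $z$ and every $z'$ issues one request, and the topmost $s$ issues two. Take $N+1$ such trees, sharing only $r$. Let $B=2$ and $q=n$, and let $W$ be the total number of requests.

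If $H$ is open, the disjoint paths give every link a load at most $2$, so $\mathrm{OPT}=1$.

If $H$ is blocked, consider a solution with at most $N$ replicas. Some tree contains none outside $r$. The route from its topmost node $s$ traverses $d$ copies. In each copy it picks up a request: that of $z'$ if it visits $z'$, and otherwise that of $z$, by Lemma 5. Its last link has load at least $d+2>\log N=\frac18B\log n$. The approximation would therefore decide whether $H$ is open.

**Part 3: QoS.** Let $H$ again be a directed crossing with $Z=\{z\}$. Put

$$K=c^2,\qquad L=\Big\lfloor\frac{\log n}{8\log c}\Big\rfloor,\qquad M=8NK^L .$$

Then $K^L\le N$ and $L\le c/8$. Also $L\ge\log n/(10\log c)$, because $\log n/\log c\ge40$.

We build $M$ disjoint *chains*. For each level $j=0,\dots,L$, we also create $K^j$ *hubs*, which are nodes without outgoing links. Each chain is assigned one hub of each level, so that a hub of level $j$ has $M/K^j$ chains.

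A chain consists of copies $H_1,\dots,H_L$ of $H$ and connecting paths, as follows.

- The node $s$ of $H_1$ issues one request, and the node $z$ of $H_j$ issues $K^j$.
- The node $s'$ of $H_j$ is linked to the chain's hub of level $j-1$.
- A path of $N$ links leads from $z'$ in $H_j$ to $s$ in $H_{j+1}$, or to the chain's hub of level $L$ when $j=L$.

Let $W=B=M$ and $q=3N$. There are at most $2NLM+2K^L\le N^4$ nodes.

Suppose $H$ is open, and use its disjoint paths in every copy. In each chain, the client with $K^j$ requests reaches the hub of level $j$ within $3N$ links, for $0\le j\le L$. Every hub has load $M$, so $\mathrm{OPT}\le2K^L$. The approximation then returns a solution with at most $M/4$ replicas, server loads at most $cM$, and routes of at most $qL/4<LN$ links.

We show that no such solution exists when $H$ is blocked. At least $3M/4$ chains would contain no replica. In each of them, the route from $s$ in $H_1$ is too short to reach level $L$, so it ends at a hub of some level $j<L$. It crosses $H_{j+1}$ from $s$ to $s'$. By Lemma 5, the $K^{j+1}$ requests of $z$ in that copy end at the same hub.

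A hub of level $j$ can accept at most $cM/K^{j+1}$ such chains. The whole level accepts at most $cM/K=M/c$. The $L$ levels together accept at most $LM/c\le M/8$ chains, a contradiction. ∎

In other words, for $c=1+\varepsilon$ the replica and bandwidth factors of *JTRP* are optimal up to constants, and its QoS factor is optimal up to $O(\log\log n)$. For $c\ge(\log n)^\eta$, with $\eta>0$ fixed, its QoS factor is optimal up to a constant for that server factor. When $c<\log n$, these statements use part 3 with $\lceil\log n\rceil$ in place of $c$.

## 4 Heterogeneous QoS and Bandwidth

The model of [2] gives each client its own range and each link its own bandwidth. Neither freedom can be added to Theorem 1.

**Theorem 3.** *Unless P = NP, the following holds even on undirected networks.*

1. *With one bandwidth and two distinct ranges, there is no $(n^{1/6},n^{1/6},\infty,n^{1/6})$-approximation.*
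2. *With one range and two distinct bandwidths, there is no $(n^{1/6},\infty,n^{1/6},\infty)$-approximation.*

*Proof.* Let $H$ be an undirected crossing with $m=|Z|<N$, and let $n=N^6$. Both constructions have $O(N^5)$ nodes before padding.

**Part 1.** Let $K=4N$ and $M=8NmK$. Take $M$ copies of $H$. In each, $s$ issues one request with range $N$, and every node of $Z$ issues $K$ requests with range $2N^2$.

Join all nodes $s'$ to a common node $r$. Join each $z'$, by a private path of $N^2$ links, to one of $mK$ hubs, with $M/(mK)$ copies per hub. Let $W=B=M$.

If $H$ is open, replicas on $r$ and on the hubs give a valid solution, so $\mathrm{OPT}\le2mK$. The approximation then returns at most $M/4$ replicas, with server loads at most $NM$ and with at most $N^2$ links on the route of each $s$.

Suppose $H$ is blocked and such a solution exists. At least $3M/4$ copies have no replica in the copy or inside its private path. In each of these, the route of $s$ is too short to reach the end of the private path, so it leaves through $s'$ to $r$. By Lemma 5, at least $K$ requests of the copy go with it. The load of $r$, and hence of some replica, is at least $3MK/4>NM$, a contradiction.

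**Part 2.** Form a *line* of $N^3$ copies of $H$ by joining each $s'$ to the next $s$. Take $N+1$ disjoint lines and a common node $r$. Join the last $s'$ of each line to $r$. Join every $z'$ to $r$ by a *thin* link of bandwidth $m$. All other links have bandwidth $N^2$.

The first $s$ of each line issues $N^2$ requests, and every node of every set $Z$ issues one. Let $q=n$, and let $W$ be the total number of requests. If $H$ is open, one replica on $r$ suffices.

Suppose $H$ is blocked, and a solution has at most $N$ replicas and exceeds the bandwidths by a factor at most $N$. Some line has no replica. The route from its first node carries at least $N^2>Nm$ requests, so it uses no thin link. It must therefore cross every copy from $s$ to $s'$ and then enter $r$.

By Lemma 5, it picks up a request in each copy. The link by which it enters $r$ has load at least $N^2+N^3>N\cdot N^2$, a contradiction. ∎

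## 5 Conclusion

We have studied replica placement under the *Closest* policy when the distribution tree is part of the solution. On homogeneous directed networks, *JTRP* respects the server capacity up to $1+\varepsilon$ and loses logarithmic factors on replicas, bandwidth and QoS. Unless P = NP, the first two losses are optimal up to constants, and the third up to $O(\log\log n)$. Once servers may be overloaded by a fixed positive power of $\log n$ or more, the QoS bounds match. Two distinct ranges or bandwidths rule out polylogarithmic guarantees altogether.

Three questions are left open. We do not know whether the QoS factor $O(\log n/\log\log n)$ is attainable with a constant server factor, or whether the server capacity can be respected exactly. Our lower bounds on bandwidth and QoS for homogeneous networks use directed links, and we have not determined the corresponding thresholds for undirected networks.
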